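# On the rank of local minima for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the flow matrix of a symmetric Quadratic Assignment Problem has constant row sums, local minima cost no more than the average. We ask what proportion of all assignments they are no worse than. For flow graphs that are regular of degree $r\le (n-1)/2$, with arbitrary real distances, we determine the worst case up to a logarithmic factor, the extremal examples being unions of cliques. The proportion has order $1/r+r/n$ for exchanges of two or three facilities, and order $\min\{1,n/r^3\}+r/n$ for exchanges of any fixed number $k\ge4$. In particular, every 4-exchange local minimum dominates an absolute constant proportion of the assignments when $r\le n^{1/3}$, and the exponent $1/3$ is best possible. For nonnegative weighted flows with constant row sums and at most $r\le(n-1)/2$ nonzero entries per row, 2-exchange local minima dominate a proportion $r^{-O(1)}$, whatever $n$. On integer data, deepest descent reaches these guarantees in polynomially many iterations.

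*Keywords:* Local search; Quadratic assignment problem; Domination analysis; Graph partitioning

## 1. Introduction

For problems whose optimum cannot be approximated, the classical guarantee for local search is a comparison with the average cost $C_{\rm AV}$. Grover [7] proved that local minima cost at most $C_{\rm AV}$ for the traveling salesman and graph bipartitioning problems. Angel and Zissimopoulos [2] extended this to every Quadratic Assignment Problem (QAP) in which one matrix has constant row sums. They asked for bounds in which the size $n$ does not occur, and proposed ordering problems by the quality of their local minima.

An average says little about rank, since a few expensive solutions can determine it. The *domination ratio* of a solution, introduced by Glover and Punnen [6], is the proportion of solutions that cost at least as much. The earlier bounds on this ratio that we know for local minima all pass through the average, and tend to zero with $n$. A solution no worse than average has ratio $\Omega(n^{-2})$ in the QAP, by Gutin and Yeo [8] for prime powers $n$ and by Barvinok and Stephen [3] in general; see also [5]. Punnen, Margot and Kabadi [14] obtained ratio $\Omega(1/n)$ for the standard traveling salesman neighborhoods. Larger ratios for that problem were reached by specially designed algorithms [10, 11].

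We show that local optimality implies much more than the comparison with the average. For a regular flow graph of degree $r$, that comparison yields only a ratio of order $r/n$. Local minima of the ordinary swap neighborhood have ratio $\Omega(1/r)$, independently of $n$. Exchanging three facilities does not improve this, apart from a possible logarithmic factor. Exchanging four removes the dependence on $r$ as well, up to degree $n^{1/3}$, and no larger fixed neighborhood moves this threshold.

The proofs keep the method of [2, 7], which sums the inequalities expressing local optimality, but weight the moves so that exceptionally large distances never appear. These distances are identified by a matrix version of Huber's joint estimate of location and scale [9]. The use of fourth moments for domination ratios comes from Alon, Gutin and Krivelevich [1]. Section 2 contains the theorems and their proofs, and Section 3 applies them to particular problems.

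## 2. The Quadratic Assignment Problem

Let $F=(f_{ij})$ and $D=(d_{ij})$ be real symmetric $n\times n$ matrices with null diagonal. We view such matrices as vectors indexed by unordered pairs, with $\langle A,B\rangle=\sum_{i<j}a_{ij}b_{ij}$ and $\|A\|^2=\langle A,A\rangle$. For a permutation $\pi$, let $F^\pi$ carry the entry $f_{ij}$ on the pair $\pi(i)\pi(j)$. The cost to be minimized is
$$C(\pi)=\sum_{i<j}f_{ij}d_{\pi(i)\pi(j)}=\langle F^\pi,D\rangle .$$
A *$k$-exchange* changes at most $k$ values of $\pi$. We call $\pi$ a *$k$-local minimum* if no $k$-exchange lowers its cost. Throughout, $\sigma$ is a uniformly random permutation, and
$$\operatorname{dom}(\pi)=\Pr[C(\sigma)\ge C(\pi)].$$

We call $F$ *admissible of degree $r$* if it is nonnegative, its row sums are equal and positive, and each row has at most $r$ nonzero entries, where $1\le r\le(n-1)/2$. We scale $F$ so that its row sums equal $r$. Let $\Gamma$ be its largest entry and let $p=r/(n-1)$. Then $1\le\Gamma\le r$, and $\Gamma=1$ exactly when $F$ is the adjacency matrix of an $r$-regular graph. Nothing is assumed about $D$.

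Our results are the following.

**Theorem 1.** *There are absolute constants $a,b>0$ such that, if $F$ is admissible of degree $r$, every 2-local minimum satisfies*
$$\operatorname{dom}(\pi)\ge a\,\Gamma^{-b}\Big(\frac1r+\frac rn\Big).$$
*In particular $\operatorname{dom}(\pi)\ge a\,r^{-b-1}$.*

**Theorem 2.** *There is an absolute constant $a>0$ such that, if $F$ is an $r$-regular graph with $1\le r\le(n-1)/2$, every 4-local minimum satisfies*
$$\operatorname{dom}(\pi)\ge a\Big(\min\Big\{1,\frac n{r^3}\Big\}+\frac rn\Big).$$

**Theorem 3.** *Let $F$ be a disjoint union of at least two cliques of size $r+1\ge2$.*

(i) *For some $D$ there is a 3-local minimum with $\operatorname{dom}(\pi)=O\big(\frac{\log(r+1)}r+\frac rn\big)$.*

(ii) *For each fixed $k\ge4$ and some $D$, there is a $k$-local minimum with $\operatorname{dom}(\pi)=O_k\big(\frac n{r^3}+\frac{\log(r+1)}r+\frac rn\big)$.*

Since $1/r$ is the geometric mean of $n/r^3$ and $r/n$, these theorems give the following.

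**Corollary 1.** *Let $k\ge2$ be fixed, and let $r+1\ge2$ be a proper divisor of $n$. Up to a factor $O_k(\log(r+1))$, the least domination ratio of a $k$-local minimum, over all $r$-regular graphs $F$ and all $D$, is $1/r+r/n$ if $k\le3$, and $\min\{1,n/r^3\}+r/n$ if $k\ge4$.*

**Theorem 4.** *Suppose that the data are integers before scaling, and let $\Delta$ be the difference between the largest and smallest costs. Under the hypotheses of Theorem 1 (respectively, Theorem 2), deepest descent with 2-exchanges (respectively, 4-exchanges) reaches the stated ratio from any start in $O(n\log(\Delta+2))$ (respectively, $O(nr\log(\Delta+2))$) iterations.*

**Remark 1.** The comparison with the average cannot give these bounds. Let $F$ be an $r$-regular graph. Let $D$ equal $1$ on a pair $e$, equal $p$ on a disjoint pair $e'$, and vanish elsewhere. A permutation that uses $e'$ but not $e$ costs $p<C_{\rm AV}=p+p^2$. Its domination ratio is at most $2p$.

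We may assume $n\ge10$, since $\operatorname{dom}(\pi)\ge1/n!$ always holds. Call a matrix *additive* if its off-diagonal entries have the form $y_i+y_j$, and *centered* if its row sums vanish. If $Y$ is additive, then $\langle x,Y\rangle=r\sum_i y_i$ for every $x$ with row sums $r$. So subtracting $Y$ from $D$ shifts all costs equally.

If $A$ has row sums $A_i$, its orthogonal projection on the centered matrices is
$$a^\circ_{ij}=a_{ij}-\frac{A_i+A_j}{n-2}+\frac{\sum_l A_l}{(n-1)(n-2)} .$$
Thus $\|A^\circ\|\le\|A\|$ and $\max|a_e^\circ|\le5\max|a_e|$, and
$$\langle F^\sigma,A\rangle=p\sum_e a_e+\langle F^\sigma,A^\circ\rangle.\tag{1}$$

The first lemma separates the bulk of $D$ from its exceptional entries.

**Lemma 1.** *For any $K,L>0$ we can write $D=Y+\lambda\Psi+R$, where $Y$ is additive, $\lambda\ge0$, and:*

- *$\Psi$ is centered and $-K\le\psi_e\le L$ for every pair $e$;*
- *$p\|\Psi\|^2\le1$, with equality if $\lambda>0$;*
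- *$R$ is positive only on $Z_+=\{e:\psi_e=L\}$ and negative only on $Z_-=\{e:\psi_e=-K\}$.*

*In particular $|Z_+|\le1/(pL^2)$ and $|Z_-|\le1/(pK^2)$.*

**Proof.** Maximize $\langle D,\Psi\rangle$ over the centered matrices with $-K\le\psi_e\le L$ and $p\|\Psi\|^2\le1$. This set is compact and convex, and $\Psi=0$ satisfies all the inequalities strictly. The statement is the Karush–Kuhn–Tucker condition at a maximizer. □

From now on $\Lambda=\Lambda_0\Gamma^4$, where $\Lambda_0\ge4000$ is an absolute constant large enough for the next lemma. The variance formula in its proof is the classical one for Mantel's statistic [12].

**Lemma 2.** *Let $A$ be centered and $X=\langle F^\sigma,A\rangle$. Let $Z$ be a set of pairs, put $\nu=p|Z|$, and let $N$ count the pairs of $Z$ on which $F^\sigma$ is nonzero. Then:*

(a) *$\mathbb EX=0$ and $\frac p2\|A\|^2\le\mathbb EX^2\le\Lambda p\|A\|^2$;*

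(b) *$\mathbb EX^4\le\Lambda\big(p^2\|A\|^4+p\sum_e a_e^4\big)$;*

(c) *$\mathbb EN\le\nu$, $\ \mathbb EN(N-1)\le2\nu^2$, and $\mathbb E[XN]=p'\sum_{e\in Z}a_e$ for some $p'\ge p/2$;*

(d) *$\mathbb E[X^2N]\le\Lambda\big(\nu p\|A\|^2+p\sum_{e\in Z}a_e^2\big)$.*

**Proof.** A given pair lies in the support of $F^\sigma$ with probability at most $p$, and two distinct pairs do so with probability at most $2p^2$. This proves the first two parts of (c). Also $\mathbb EX=p\sum_e a_e=0$.

Let $F_0$ be the centered matrix with off-diagonal entries $f_{ij}-p$, so that $X=\langle F_0^\sigma,A\rangle$. Let $G$ be any symmetric matrix, and let $t$ be the mean of $(F_0)_eG_e$ over all pairs. For pairs $e$ and $z$, the expectation of $(F_0^\sigma)_e(G^\sigma)_z$ is
$$t,\qquad -\frac t{n-2},\qquad \frac{t}{\binom{n-2}2},$$
according as $e$ equals $z$, meets $z$ in one point, or is disjoint from $z$. The sums of $a_e$ over these three classes are $a_z$, $-2a_z$ and $a_z$. Hence
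$$\mathbb E[X\,(G^\sigma)_z]=\frac{n-1}{n-3}\,t\,a_z .$$
For $G=F$ we have $p(1-p)\le t\le\Gamma p$, because $r\le\sum_jf_{ij}^2\le\Gamma r$. For $G$ the indicator of the support of $F$ we have $t\ge p(1-p)$. As $p\le1/2$, we obtain (a) and the rest of (c).

For (b), expand $X^4$ and group the terms according to which of the eight indices coincide. Within a group, the expected product of the four entries of $F^\sigma$ is constant. It is at most $\Gamma^4p$ when the four pairs are equal, which accounts for the term $p\sum a_e^4$. Otherwise it is at most $2\Gamma^4p^2$.

It remains to see that the products of entries of $A$ in each group sum to $O(\|A\|^4)$ in absolute value. By inclusion–exclusion, this sum is a bounded combination of sums whose indices range freely. A free sum vanishes if some index occurs only once, since $A$ is centered, or if some factor is diagonal. In the remaining sums every index occurs in at least two factors. Applying Cauchy–Schwarz to one index at a time bounds such a sum by the product of the Frobenius norms of its factors. This proves (b).

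For (d), fix $z\in Z$ and expand in the same way the product of $X^2$ with the indicator that $(F^\sigma)_z\ne0$. The term in which both pairs equal $z$ contributes at most $\Gamma^2pa_z^2$. Every other group has expected coefficient at most $2\Gamma^2p^2$. Its sum over $A$ is $O(\|A\|^2)$ by the same argument, the two ends of $z$ being held fixed. Summing over $z$ gives (d). □

We now fix
$$K=4\Lambda,\qquad \varepsilon=\tfrac12\Lambda^{-8}.$$
For $L\ge K$, take the decomposition of Lemma 1 and define
$$\ell=r\sum_iy_i+\lambda\varepsilon .$$
This level will play the part of the average. It depends on the instance and on $L$, but not on a current solution.

**Lemma 3.** *We have*
$$\Pr[C(\sigma)\ge\ell]\ge\tfrac14\Lambda^{-33}L^{-2}\qquad\text{and}\qquad\Pr[C(\sigma)\ge C_{\rm AV}]\ge\frac p{21\Lambda}.$$

**Proof.** Use Lemma 2 with $A=\Psi$ and $Z=Z_-$, so that $\nu\le K^{-2}$. If $N=0$, then $\langle F^\sigma,R\rangle\ge0$, and therefore $C(\sigma)\ge r\sum y_i+\lambda X$. When $\lambda=0$ this suffices, since $\Pr[N=0]\ge1-\nu$. So assume $p\|\Psi\|^2=1$. We must bound $\Pr[X\ge\varepsilon,\ N=0]$.

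We give two lower bounds on $\mathbb E[X_+^2;N=0]$. First, the indicator of $N=0$ equals $1-N+(N-1)_+$, and $(N-1)_+^2\le N(N-1)$. By (a), (c) and Cauchy–Schwarz,
$$\mathbb E[X;N=0]\ge K\nu/2-\sqrt{2\Lambda}\,\nu\ge\Lambda\nu .$$
Hence $\mathbb E[X_+^2;N=0]\ge\Lambda^2\nu^2$.

Second, let $A'$ have entries $\min\{\psi_e,K\}$. Then $p\sum a'_e\ge-p\|\Psi\|^2/K\ge-1$. Since $F\ge0$, equation (1) gives $X\ge\langle F^\sigma,A'^\circ\rangle-1$. By (b),
$$\mathbb EX_-^4\le8\big(\Lambda(1+25K^2)+1\big)\le\Lambda^4 .$$
By (a), one of $\mathbb EX_+^2$ and $\mathbb EX_-^2$ is at least $1/4$. In the latter case, Hölder's inequality $\mathbb EX_-^2\le(\mathbb EX_-)^{2/3}(\mathbb EX_-^4)^{1/3}$ gives $\mathbb EX_+=\mathbb EX_-\ge\Lambda^{-2}/8$. In both cases $\mathbb EX_+^2\ge\Lambda^{-5}$. By (d),
$$\mathbb E[X_+^2;N=0]\ge\Lambda^{-5}-17\Lambda^3\nu .$$

Use the first bound if $\nu>\Lambda^{-9}$ and the second otherwise. We get $\mathbb E[X_+^2;N=0]\ge\Lambda^{-16}$, and so
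$$\mathbb E[X^2;\ X\ge\varepsilon,\ N=0]\ge\tfrac34\Lambda^{-16}.$$
Since $\mathbb EX^4\le2\Lambda L^2$ by (b), Cauchy–Schwarz proves the first assertion.

For the second, take $A=D^\circ$, so that $X=C(\sigma)-C_{\rm AV}$. We may assume $A\ne0$. As in [1], the inequalities
$$\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3},\qquad \mathbb E|X|=2\,\mathbb EX_+\le2(\mathbb EX^4)^{1/4}\Pr[X>0]^{3/4}$$
give $\Pr[X>0]\ge2^{-4/3}(\mathbb EX^2)^2/\mathbb EX^4$. Now apply (a), together with $\mathbb EX^4\le2\Lambda p\|A\|^4$ from (b). □

Replacing $F$ by $F^\pi$, we may suppose in what follows that the current solution is the identity. Let $F^{(ij)}$ be obtained from $F$ by exchanging the indices $i$ and $j$.

**Lemma 4.** *Let $L\ge8$ and $|Z|\le1/(pL^2)$. There are weights $P_{ij}\ge0$ with $\sum_{i<j}P_{ij}=n/4$ such that*
$$x=F+\sum_{i<j}P_{ij}\,(F^{(ij)}-F)$$
*is nonnegative, vanishes on $Z$, and satisfies $\sum_e(x_e-p)^2\le25\,pr/L^2$. If $Z$ is empty, then $x_e=p$ for all $e$.*

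**Proof.** Let $P$ be symmetric and nonnegative, with null diagonal and row sums $1/2$. For $a\ne b$,
$$x_{ab}=f_{ab}+\sum_{j\ne a,b}\big(P_{aj}(f_{jb}-f_{ab})+P_{bj}(f_{ja}-f_{ab})\big)=(PF+FP)_{ab}+2P_{ab}f_{ab}.\tag{2}$$
So $x\ge0$. If all off-diagonal entries of $P$ equal $1/(2(n-1))$, then $x_{ab}=p$.

Call a pair $aj$ *forbidden* if it lies in $Z$, or if $ab\in Z$ and $f_{jb}>0$ for some $b$. Call the other pairs *free*. By (2), $x$ vanishes on $Z$ as soon as $P$ vanishes on the forbidden pairs. Their number $m$ satisfies
$$m\le3r|Z|\le3r/(pL^2)\le n/16 .$$

Let $m_i$ be the number of forbidden pairs at $i$, and consider the linear system
$$\sum_{j:\ ij\text{ free}}(u_i+u_j)=m_i\qquad(1\le i\le n).$$
Its quadratic form is $\sum_{ij\text{ free}}(u_i+u_j)^2\ge(n-2-2m)\|u\|^2\ge\frac n2\|u\|^2$. So it has a solution with $\|u\|\le4m/n\le1/4$.

Let $W_{ij}=u_i+u_j$ on free pairs and $W_{ij}=-1$ on forbidden pairs. Then $W$ is centered, and
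$$\|W\|^2=m+\sum_i u_im_i\le3m/2 .$$
Take $P_{ij}=(1+W_{ij})/(2(n-1))$ for $i\ne j$. This matrix has all the required properties. By (2),
$$x_{ab}-p=\frac{(WF+FW)_{ab}+2W_{ab}f_{ab}}{2(n-1)} .$$
The operator norm of $F$ and its entries are at most $r$. Hence $\sum_e(x_e-p)^2\le4p^2\|W\|^2\le18\,pr/L^2$. □

**Proof of Theorem 1.** Let $\gamma(\pi)\ge0$ be the largest decrease of cost that one move can achieve from $\pi$. For $x$ as in Lemma 4,
$$C(\pi)\le\langle x,D\rangle+\tfrac n4\gamma(\pi).$$
With $Z$ empty we have $\langle x,D\rangle=C_{\rm AV}$, which is the inequality of [2].

Now take $L=\Lambda^9\sqrt r$ and $Z=Z_+$. The matrix $x$ has row sums $r$. It is nonnegative and vanishes where $R$ is positive, so $\langle x,R\rangle\le0$. Since $\Psi$ is centered,
$$\langle x,\Psi\rangle=\sum_e(x_e-p)\psi_e\le5\sqrt r/L\le\varepsilon .$$
Thus $\langle x,D\rangle\le\ell$, and every permutation satisfies
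$$C(\pi)\le\min\{\ell,C_{\rm AV}\}+\tfrac n4\gamma(\pi).\tag{3}$$
At a local minimum $\gamma(\pi)=0$. Lemma 3 then gives $\operatorname{dom}(\pi)\ge\max\{\Lambda^{-51}/(4r),\ p/(21\Lambda)\}$. □

Lemma 4 can avoid only about $n/r^2$ pairs at the accuracy we need, because each pair rules out about $r$ swaps. Larger exchanges allow two repairs. Cycles of length three let us use a nonsymmetric matrix $P$, so that a pair can be created by moving whichever of its ends is less obstructed. Double swaps then bound the entries that are still missed.

**Lemma 5.** *For every $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $F$ be an $r$-regular graph and $Z$ a set of pairs, with*
$$r^2\le\eta n,\qquad |Z|\le\eta^2\min\{n/r,\ n^2/r^4\}.$$
*Let $B$ be centered, with $b_e\ge0$ on $Z$ and $d_e\le b_e$ outside $Z$. Let $\omega>0$ satisfy $\omega\ge\sqrt p\,\|B\|$. If the identity is a 4-local minimum, then $\langle F,D\rangle\le\varepsilon\omega$.*

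**Proof.** All implied constants are absolute, and $\eta$ is small. Write $C=\langle F,D\rangle$; we may assume $C>0$. Let $F(u)$ be the set of neighbors of $u$, and put
$$g_{uj}=\sum_{l\in F(j)}b_{ul},\qquad\tau_u=\sum_{l\in F(u)}d_{ul},\qquad w_{uj}=g_{uj}-\tau_u .$$
An exchange permutes the vertices of $F$. We write $u\to j$ when $u$ takes the place of $j$. The ordered pair $(u,j)$ is *blocked* if $j=u$, if $j\in F(u)$, or if $ul\in Z$ for some $l\in F(j)$.

Consider a cyclic exchange of pairwise nonadjacent vertices in which no step is blocked. It creates no pair of $Z$. So it changes the cost by at most the sum of $w_{uj}$ over its steps $u\to j$. For cycles of length two or three this sum is therefore nonnegative.

*Step 1: a doubly stochastic matrix with little blocked mass.* Call distinct vertices $i,j$ *linked* if a pair of $Z$ joins $F(i)$ to $F(j)$. Let $z_i$ be the sum of the $Z$-degrees of the vertices in $F(i)$. Then $z_i\le2|Z|$ and $\sum_i z_i=2r|Z|$. A vertex $i$ is linked to at most $rz_i\le2\eta^2n$ others, and there are at most $2\eta^2nr$ ordered linked pairs.

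Order the vertices by nondecreasing $z_i$, and write $\prec$ for this order. For each linked pair $i\prec j$, send one unit of flow from $i$ to $j$. Return it in equal shares along the paths $j,v,i$, where $v\ne i,j$ is linked to neither end. There are at least $n/2$ such vertices $v$.

The net flow is an antisymmetric matrix $A$ with zero row sums. It satisfies $A_{ij}=1$ for linked $i\prec j$, and $|A_{ij}|\le8\eta^2$ for pairs that are not linked. Define
$$P_{uj}=\frac1{nr}\sum_{i\in F(u)}(1+A_{ij}).$$
Then $P$ is doubly stochastic and $0\le P_{uj}\le2/n$. Moreover $B$ is centered, $FBF$ is symmetric and $A$ is antisymmetric, so
$$\sum_{u,j}P_{uj}g_{uj}=\frac1n\sum_{u,j}g_{uj}+\frac1{nr}\sum_{i,j}A_{ij}(FBF)_{ij}=0.\tag{4}$$

We claim that
$$\text{the blocked entries of }P\text{ sum to }O(\eta/r)\text{ in each row and each column.}\tag{5}$$
A column has at most $r+1+2|Z|$ blocked entries, which proves the claim for columns. In row $u$, the entries with $j=u$ or $j\in F(u)$ contribute $O(r/n)=O(\eta/r)$.

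Let $J$ be the set of the other blocked $j$ in row $u$, and suppose it is nonempty. Every $j\in J$ is linked to every $i\in F(u)$, so
$$P_{uj}=\frac2{nr}\,|\{i\in F(u):i\prec j\}|\qquad(j\in J).$$
Fix $i\in F(u)$. We have $|J|\le rz_i$, and at most $2r|Z|/z_i$ vertices come after $i$ in the order. Hence at most $r\sqrt{2|Z|}$ elements of $J$ come after $i$. It follows that $\sum_{j\in J}P_{uj}\le2r\sqrt{2|Z|}/n=O(\eta/r)$, which proves (5).

Call $(u,j)$ *poor* if more than $\eta r$ vertices of $F(u)$ are linked to $j$. By double counting, each row and each column has at most $2\eta n$ poor entries, and there are at most $2\eta nr$ in all. Let $G$ be the graph of the pairs outside $F\cup Z$ that are poor in neither direction. Its edges are unblocked in both directions, and $P_{uj}\ge(1-2\eta)/n$ on them.

Let $M_u$ be the complement of the neighborhood $G(u)$. It contains $u$ and $F(u)$, and
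$$r\le|M_u|=O(\eta n),\qquad\sum_u|M_u|=O(nr).\tag{6}$$

*Step 2: cycles of length three.* For $uv\in G$ put $\delta_{uv}=w_{uv}+w_{vu}\ge0$. Set
$$s_u=\frac1n\sum_{v\in G(u)}\delta_{uv},\qquad S=\sum_us_u .$$
Since $G$ is connected, its Laplacian system yields numbers $\beta_u$ such that $w'_{uj}=w_{uj}+\beta_u-\beta_j$ satisfies
$$\sum_{v\in G(u)}w'_{uv}=\sum_{v\in G(u)}w'_{vu}=\frac{ns_u}2\qquad\text{for every }u.$$
Sums along cycles are the same for $w$ and $w'$. Put
$$h_u=\frac1n\sum_{v\in G(u)}\big(|w'_{uv}|+|w'_{vu}|\big),\qquad H=\sum_uh_u .$$

Let $(u,j)$ be unblocked. For each of the at least $n/2$ vertices $v\in G(u)\cap G(j)$ we have $w'_{uj}+w'_{jv}+w'_{vu}\ge0$. Averaging over $v$ gives
$$-w'_{uj}\le2(h_u+h_j),\tag{7}$$
and also
$$-w'_{uj}\le s_u+s_j+\frac2n\sum_{v\in G(j)\cap M_u}|w'_{jv}|+\frac2n\sum_{v\in G(u)\cap M_j}|w'_{vu}| .$$
Sum the latter bound over the ordered edges $(u,j)$ of $G$. A given $v$ belongs to $O(\eta n)$ of the sets $M_u$. So the negative parts of $w'$ on these edges sum to at most $n(2S+O(\eta)H)$.

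The values of $w'$ on these edges sum to $nS/2$, and their absolute values sum to $nH/2$. Thus $H\le9S+O(\eta)H$, and $H=O(S)$.

Subtract $(1-2\eta)/n$ from $P$ on the ordered edges of $G$. What remains is nonnegative, with row and column sums $O(\eta)$. By (7),
$$\sum_{(u,j)\text{ unblocked}}P_{uj}w'_{uj}\ge(1-2\eta)\frac S2-O(\eta)H\ge\frac S4.\tag{8}$$

*Step 3: double swaps.* Put $T=S+\omega+C$. We show that there are numbers $\theta_u\ge0$ with
$$b_{uv}\ge-\theta_u-\theta_v\ \text{ for all }u,v,\qquad\sum_u\theta_u=O(T).\tag{9}$$
Let $B_u$ be row $u$ of $B$, and put
$$\xi_u=\frac{\omega|M_u|}{nr}+\frac{r\|B_u\|^2}{\omega n}.$$
By (6) and the hypothesis on $\omega$, we have $\sum_u\xi_u=O(\omega)$.

Fix a pair $uv$ that lies in $F$ or outside $Z$. Let $M=M_u\cup M_v$ and $m=|M|$. Choose $(i,j)$ uniformly among the ordered pairs with $i,j\notin M$ that are

- edges of $G$, if $uv\in F$;
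- edges of $F$, if $uv\notin F$.

Exactly one of $uv$ and $ij$ is an edge of $F$; call it $e$. The other one, $e'$, lies outside $Z$.

Swap $u$ with $i$ and $v$ with $j$. Compare this move with the two swaps performed separately. The edge $e$ is destroyed once instead of twice, and $e'$ is created in place of $uj$ and $vi$. No created pair lies in $Z$. Local optimality therefore gives
$$-d_e-b_{e'}\le\delta_{ui}+\delta_{vj}-b_{uj}-b_{vi}.\tag{10}$$

We average (10). Let $q=n$ in the first case and $q=r$ in the second. Let $n_j\le q$ be the number of eligible pairs with second entry $j$. By (6), $\sum_j(q-n_j)=O(mq)$. So there are at least $nq/2$ eligible pairs, and each of $i,j$ takes any given value with probability at most $2/n$. The two terms $\delta$ thus have total mean at most $2(s_u+s_v)$.

Since $B$ is centered, Cauchy–Schwarz gives
$$|\mathbb E\,b_{uj}|\le\frac2{nq}\Big|\sum_j(q-n_j)b_{uj}\Big|=O\Big(\frac{\sqrt m\,\|B_u\|}n\Big)=O(\xi_u+\xi_v).$$
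The same bound holds for $b_{vi}$.

Suppose $uv\in F$. All but $O(mn)$ ordered pairs are eligible, and the entries of $B$ sum to zero. As $m\ge r$,
$$|\mathbb E\,b_{ij}|=O\big(\sqrt{mn}\,\|B\|/n^2\big)=O\big(\omega m/(nr)\big)=O(\xi_u+\xi_v).$$
Hence (10) yields
$$-d_{uv}\le O(s_u+s_v+\xi_u+\xi_v)\qquad(uv\in F).$$
The negative parts of $D$ on the edges of $F$ therefore sum to $O(rT)$. So do the positive parts, because the total is $C$.

Now suppose $uv\notin F\cup Z$. By the last observation $\mathbb E\,d_{ij}\le O(T/n)$, and (10) yields
$$-b_{uv}\le O(s_u+s_v+\xi_u+\xi_v+T/n).$$
Finally, $b_{uv}\ge d_{uv}$ on $F\setminus Z$, and $b_{uv}\ge0$ on $Z$ and on the diagonal. So (9) holds with $\theta_u$ a constant multiple of $s_u+\xi_u+T/n$.

*Step 4: the blocked entries.* Write $w'_{uj}=g_{uj}-\phi_{uj}$, where $\phi_{uj}=\tau_u-\beta_u+\beta_j$. By (9),
$$g_{uj}\ge-r\theta_u-\sum_{l\in F(j)}\theta_l .$$
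So (5) shows that the sum of $P_{uj}g_{uj}$ over the blocked entries is at least $-O(\eta)T$.

As $B$ is centered, (9) also gives $\sum_{u,l}|b_{ul}|=O(nT)$, whence $\sum_{u,j}|g_{uj}|=O(nrT)$. The numbers
$$h'_u=h_u+\frac1n\sum_v\big(|g_{uv}|+|g_{vu}|\big)$$
therefore have sum $O(rT)$.

For any $u,j$, there are at least $n^2/2$ choices of $(v,v')$ with $uv,\ v'j,\ v'v\in G$. For each of them, $\phi_{uj}=\phi_{uv}+\phi_{v'j}-\phi_{v'v}$. Averaging, and using $|\phi|\le|g|+|w'|$, we get
$$|\phi_{uj}|=O(h'_u+h'_j+rT/n).$$
By (5), the sum of $P_{uj}|\phi_{uj}|$ over the blocked entries is $O(\eta)T$.

Since $P$ is doubly stochastic, (4) gives $\sum_{u,j}P_{uj}w'_{uj}=-\sum_u\tau_u=-2C$. Combining the last estimates with (8),
$$2C+S/4\le O(\eta)(S+\omega+C).$$
For small $\eta$ this gives $C\le O(\eta)\omega\le\varepsilon\omega$. □

**Proof of Theorem 2.** Here $\Gamma=1$, so $\Lambda$, $K$, $\varepsilon$ and the corresponding $\eta$ of Lemma 5 are absolute constants. If $r^2>\eta n$, then $n/r^3<\eta^{-2}r/n$, and Theorem 1 suffices. Otherwise choose $L$ with
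$$L^2=\max\{K^2,\eta^{-2}\}\cdot\max\{1,r^3/n\}.$$
Then $Z_+$ is small enough for Lemma 5.

Take any current solution, relabeled as the identity, and let $\gamma=\gamma(\pi)$ refer to 4-exchanges. We discount the edges in use, a device familiar from approximate local search [13]. Every exchange that alters the graph $F$ loses at least one of its edges. So the identity is a 4-local minimum for the distances $D-Y-\gamma F$.

Apply Lemma 5 to these distances, with $B=\lambda\Psi$, $Z=Z_+$ and $\omega$ decreasing to $\lambda$. We obtain
$$C(\pi)\le\ell+\tfrac{nr}2\gamma(\pi).\tag{11}$$
For a local minimum, Lemma 3 gives $\operatorname{dom}(\pi)=\Omega(L^{-2})=\Omega(\min\{1,n/r^3\})$. Theorem 1 supplies the term $r/n$. □

**Proof of Theorem 3.** A permutation distributes $n$ objects, the indices of $D$, among the cliques. Its cost is the total weight of the pairs of objects that share a clique. In case (i) put $k=3$ and $\kappa=0$. In case (ii) put $\kappa=k$. We may assume that $r$ is large in terms of $k$, since otherwise the bounds are trivial.

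Let $m=r+1-k\ge3k$. Let $t\ge2$ be the least integer for which
$$\mu:=pm\,t(t-1)\ge\max\{20\kappa t,\ 420\ln r\}.$$
Then
$$pt^2=O\Big(\frac rn+\frac{\kappa^2n}{r^3}+\frac{\log r}r\Big).\tag{12}$$
We construct an instance with $\operatorname{dom}(\pi)\le k^2pt^2+O(1/r)$. This is trivial if $pt^2>1/4$. Otherwise there are at least $t$ cliques, and we call $t$ of them *special*.

In the solution $\pi$, each special clique contains $k$ *guards*, one of which is its *leader*, and $m$ *ordinary* objects. The nonzero distances are as follows.

| Pair of objects | Distance |
|---|---|
| two guards from different special cliques | very large |
| leader and ordinary object, from different special cliques | $-1$ |
| two ordinary objects from different special cliques | $3/(2m)$ |
| leader and ordinary object, from the same special clique | $-\kappa/m$ |

Thus $C(\pi)=-\kappa t$.

Consider a $k$-exchange that creates no very large distance. A guard cannot enter another special clique, because one of the $k$ guards there would remain. So a leader that changes clique goes to a clique that is not special.

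- If $k=3$, the leader meets no ordinary object there. Such a meeting would require two objects to enter that clique and two to leave it.
- If $k\ge4$, the leader loses the benefit $\kappa=k$ and gains at most $k-1$ from the other moved objects.

A leader that stays gains at most $1$ for each foreign ordinary object that enters its clique. That object pays at least $3(m-k)/(2m)\ge1$ with the ordinary objects that remain there. Hence $\pi$ is a $k$-local minimum.

A random permutation uses a very large distance with probability at most $k^2pt^2$. Let $N_1$ and $N_2$ count its pairs of distance $-1$ and $3/(2m)$, according to the second and third rows of the table. Then $\mathbb EN_2=\mu m/2$. By (1) and Lemma 2(a), $\operatorname{Var}N_2=O(\mathbb EN_2)$. Chebyshev's inequality gives $3N_2/(2m)\le0.8\mu$, except with probability $O(1/r)$.

For $N_1$ we use Chatterjee's inequality [4, Proposition 1.1]: if $U=\sum_ia_{i\sigma(i)}$ with all $a_{ij}\in[0,1]$, then
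$$\Pr[|U-\mathbb EU|\ge y]\le2\exp\big(-y^2/(4\,\mathbb EU+2y)\big).$$
Condition on any placement of the leaders in distinct cliques. Then $N_1$ is such a sum, with mean $t(t-1)mr/(n-t)\ge\mu$. So $N_1\ge0.9\mu$, except with probability at most $2e^{-\mu/420}\le2/r$.

Outside these exceptional events, the cost is at most $-0.1\mu<-\kappa t=C(\pi)$. The theorem follows from (12). □

**Proof of Theorem 4.** Inequalities (3) and (11) have the form $C(\pi)\le\ell'+Q\gamma(\pi)$, with $Q=O(n)$ and $Q=O(nr)$ respectively. In each case we choose the level $\ell'$ so that $\Pr[C(\sigma)\ge\ell']$ is at least the stated ratio. We may raise $\ell'$ to the smallest attained cost not below it, which leaves this probability unchanged.

While $C(\pi)>\ell'$, a deepest descent step multiplies $C(\pi)-\ell'$ by at most $1-1/Q$. After $O(Q\log(\Delta+2))$ steps the difference is less than $1$ in the original units. As costs are integers, we then have $C(\pi)\le\ell'$. □

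Theorem 4 bounds the time needed to reach the guarantee. The search may continue for longer before it stops.

## 3. Applications

We return to the problems treated in [2]. Regular flow graphs of degree above $(n-1)/2$, other than the complete graph, are also covered: replace $F$ by its complement and $D$ by $-D$.

### 3.1. The Symmetric Traveling Salesman Problem and layout problems

Let $F$ be a cycle, so that $r=2$ and every tour corresponds to $2n$ permutations. Theorem 1 gives the following.

**Proposition 1.** *There is an absolute constant $a>0$ such that, for arbitrary symmetric distances, a tour that cannot be shortened by interchanging two cities is no longer than a proportion $a$ of all tours.*

The same holds when $F$ is a toroidal grid of fixed dimension or any regular graph of bounded degree. For the hypercube, where $r=\log_2n$, swaps guarantee a ratio $\Omega(1/\log n)$, and 4-exchanges guarantee a constant.

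### 3.2. The Graph Partitioning Problem

Suppose that an edge-weighted graph is to be divided into parts of equal size $h$, where $2\le h\le n/2$, so as to minimize the weight between parts. Take for $F$ a union of cliques of size $h$, and for $D$ the negated weight matrix. Adding a constant to all weights changes no comparison, so the examples of Theorem 3 can be given nonnegative weights.

**Proposition 2.** *Up to a factor $O_k(\log h)$, the worst domination ratio of a $k$-local minimum for this problem is $1/h+h/n$ for $k=2,3$, and $\min\{1,n/h^3\}+h/n$ for each fixed $k\ge4$.*

Bipartitioning therefore has a constant guarantee, as does partitioning into parts of bounded size. For every fixed neighborhood the worst sizes are near $\sqrt n$, where the ratio is $n^{-1/2+o(1)}$.

### 3.3. The Generalized Maximum Independent Set Problem

This problem of [2] asks for $m$ vertices of a graph that induce as few edges as possible. Its flow matrix is a clique on $m$ facilities together with zero rows, so the row sums are not constant. It shows that this hypothesis cannot be dropped.

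**Proposition 3.** *For $2\le m\le n/2$ there is a graph with a $(2m-1)$-local minimum of domination ratio at most $m^2/n$.*

**Proof.** Let $U$ be a set of $m$ vertices that induces one edge. Join every vertex of $U$ to every vertex outside $U$, and add no other edges. A $(2m-1)$-exchange replaces $j<m$ vertices of $U$. If $j>0$, it leaves at least $j(m-j)\ge1$ induced edges, so $U$ is locally optimal. A random set of $m$ vertices avoids $U$, and has cost zero, with probability at least $1-m^2/n$. □

## 4. Conclusions

Measured by rank, the local minima of regular Quadratic Assignment Problems form a hierarchy of the kind proposed in [2]. It is governed by the degree of the flow graph and by whether the neighborhood can exchange four facilities. Swaps give a bound free of $n$. Exchanges of four facilities give a bound free of both $n$ and $r$ up to degree $n^{1/3}$.

Several points remain open. Our absolute constants are very small, and we have not tried to optimize them. A logarithmic factor separates Theorems 1 and 2 from Theorem 3 in some ranges. For weighted flows we do not know whether the factor $\Gamma^{-b}$ in Theorem 1 is needed, or whether Theorem 2 has an analogue. The case in which $k$ grows with $r$ is also undetermined.
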